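\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\conv}{\mathrm{conv\,}}

\begin{document}

\title{Extremal cross-polytopes for all intrinsic volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $1\leq k\leq n-2$, let $u\in\R^n$ be a nonnegative vector with at least $k$ non-zero entries, and let $C_n(u)$ be the orthogonal cross-polytope with semi-axes $u_1,\dots,u_n$. We prove that the $k$th intrinsic volume of $C_n(u)$, divided by the square root of the $k$th elementary symmetric polynomial of $u_1^2,\dots,u_n^2$, is minimal exactly when $u_1=\dots=u_n$, and maximal exactly when $u$ has at most $k+1$ non-zero entries. This confirms a conjecture of Henk and Hern\'andez Cifre and extends the case $k=1$, due to Ambrus. More strongly, for $u_1\geq\dots\geq u_n>0$ the quotient is strictly increasing in each ratio $u_j/u_{j+1}$. For fixed $k$ and $n\to\infty$, we also find the asymptotically best constant in the related lower bound for the $k$th intrinsic volume of a convex body in terms of its successive inner radii. The case $k=1$ disproves a second conjecture of Henk and Hern\'andez Cifre in high dimensions.
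\end{abstract}

\maketitle

\section{Context and motivation}

The size of a convex body $K\subset\R^n$ may be described by the balls of various dimensions that fit into it. For $1\leq j\leq n$, the \emph{successive inner radius} $r_j(K)$ is the largest radius of a $j$-dimensional Euclidean ball contained in $K$. Another description is given by the \emph{intrinsic volumes} $V_k(K)$, defined by
\[
\vol(K+\lambda B^n)=\sum_{k=0}^n \lambda^{n-k}\kappa_{n-k}V_k(K),\qquad \lambda\geq0,
\]
where $B^j$ is the unit ball of $\R^j$ and $\kappa_j=\pi^{j/2}/\Gamma(1+j/2)$ is its volume. They are continuous in $K$ and do not depend on the dimension of the ambient space. The standard facts on intrinsic and mixed volumes used below can be found in Schneider \cite{Sch}.

Henk and Hern\'andez Cifre \cite{HC08} compared the two descriptions by means of the orthogonal cross-polytopes
\[
C_n(u)=\conv(\pm u_1e_1,\dots,\pm u_ne_n),\qquad u\in[0,\infty)^n,
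\]
where $e_1,\dots,e_n$ is the standard basis. Using Steiner symmetrisation, they showed that
\begin{equation}\label{sym}
V_k(K)\geq V_k\bigl(C_n(r_1(K),\dots,r_n(K))\bigr).
\end{equation}
Their aim was to bound the right hand side in terms of $s_k(r_1(K)^2,\dots,r_n(K)^2)$, where $s_k$ is the $k$th elementary symmetric polynomial. For a vector $u\in[0,\infty)^n$ with at least $k$ non-zero coordinates, put
\[
Q_k(u)=\frac{k!}{2^k}\,\frac{V_k(C_n(u))}{\sqrt{s_k(u_1^2,\dots,u_n^2)}}\,.
\]
This quantity does not change if $u$ is scaled or its coordinates are permuted.

\begin{problem}\label{pr1}
Given $1\leq k\leq n$, find the vectors $u$ at which $Q_k(u)$ is minimal or maximal.
\end{problem}

For $k=n$ and $k=n-1$, the function $Q_k$ is identically $1$. It was conjectured in \cite{HC08} that the regular cross-polytope is a minimiser for every $k$, and this was proved there for $k=n-2$. Ambrus \cite{Amb} solved the case $k=1$, finding both the minimum and the maximum, and left the range $2\leq k\leq n-3$ open. We are not aware of later progress on that range. Integral formulae for $V_k(C_n(u))$ are due to Betke and Henk \cite{BH} in the regular case and to Henk and Hern\'andez Cifre \cite{HC08} in general. Kabluchko and Zaporozhets \cite{KZ} extended them to non-symmetric cross-polytopes.

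The problem also has a probabilistic form. If $X_1,\dots,X_n$ are independent standard normal vectors in $\R^k$, then Tsirelson's formula (see \cite[Theorem~2.2]{KZ}) gives
\[
V_k(C_n(u))=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\;\E\,\vol_k\,\conv(\pm u_1X_1,\dots,\pm u_nX_n).
\]
Thus Problem~\ref{pr1} asks which variances are extremal for the normalised expected volume of a symmetric Gaussian polytope. For $k=1$ one recovers the quantity $\E\max_j|u_jX_j|$ studied in \cite{Amb}.

Our main result solves Problem~\ref{pr1} completely. Write
\[
\phi(t)=\sqrt{\frac2\pi}\int_0^te^{-s^2/2}\,ds,\qquad
\beta_{n,k}=\binom nk^{1/2}\int_0^\infty kt\,e^{-kt^2/2}\phi(t)^{n-k}\,dt .
\]

\begin{theorem}\label{th1}
Let $1\leq k\leq n-2$, and let $u\in[0,\infty)^n$ have at least $k$ non-zero coordinates. Then
\[
\beta_{n,k}\leq Q_k(u)\leq 1 .
\]
Equality holds on the left if and only if $u_1=\dots=u_n$, and on the right if and only if $u$ has at most $k+1$ non-zero coordinates.
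\end{theorem}

We deduce this from a comparison theorem, according to which $Q_k$ grows whenever the semi-axes are spread further apart.

\begin{theorem}\label{th2}
Let $1\leq k\leq n-2$, and let $u,v\in(0,\infty)^n$ satisfy
\[
1\leq\frac{u_j}{u_{j+1}}\leq\frac{v_j}{v_{j+1}}\qquad (j=1,\dots,n-1).
\]
Then $Q_k(u)\leq Q_k(v)$, with equality if and only if $u$ and $v$ are proportional.
\end{theorem}

We now return to general convex bodies.

\begin{problem}\label{pr2}
For $1\leq k\leq n-1$, find the largest constant $c_{n,k}$ such that every convex body $K\subset\R^n$ satisfies
\[
V_k(K)\geq c_{n,k}\,\frac{2^k}{k!}\sqrt{s_k(r_1(K)^2,\dots,r_n(K)^2)}\,.
\]
\end{problem}

It is shown in \cite{HC08} that $c_{n,n-1}\geq1$ and $c_{n,n-2}\geq 2\sqrt2/\pi$. These are the values at $d=1$ and $d=2$ of the last expression in the following bound.

\begin{cor}\label{cor1}
If $k\geq1$ and $d=n-k\geq2$, then
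\[
c_{n,k}\geq\beta_{n,k}\geq\frac{2^d}{\kappa_d\sqrt{d!}}\,.
\]
\end{cor}

For $k=1$, Ambrus \cite{Amb} obtained a lower bound of order $\sqrt{(\log n)/n}$, whereas Henk and Hern\'andez Cifre conjectured that $c_{n,1}=1$ (see \cite{HC08} and the end of Section~1 in \cite{Amb}). The true order lies strictly between the two. In large codimension the inequality \eqref{sym} loses too much, and we use mixed volumes of the inscribed balls instead.

\begin{theorem}\label{th3}
The constants of Problem~\ref{pr2} have the following properties.
\begin{enumerate}
\item[(a)] For all $1\leq k\leq n-1$, we have $c_{n,k}\geq\frac35\,(n-k)^{-1/\pi}$.
\item[(b)] For fixed $k\geq1$ and $n\to\infty$,
\[
c_{n,k}=(1+o(1))\sqrt{k!}\left(\frac{\pi}{2\log n}\right)^{k/2}.
\]
\item[(c)] As $n\to\infty$, we have $\min_{1\leq k\leq n-1}c_{n,k}=n^{-1/\pi+o(1)}$.
\end{enumerate}
\end{theorem}

In particular, the estimate
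\[
V_1(K)\geq(1-o(1))\sqrt{\frac{2\pi}{\log n}}\,\sqrt{r_1(K)^2+\dots+r_n(K)^2}
\]
holds uniformly in $K$ and is asymptotically sharp. Hence the conjecture $c_{n,1}=1$ fails for all large $n$.

\section{Proofs}

We first write the known formula for $V_k(C_n(u))$ in a convenient form, including the short derivation. Let $1\leq k\leq n-1$ and $u\in(0,\infty)^n$. Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. The distribution function and the density of $|u_j\xi_j|$ are
\[
F_j(t)=\phi(t/u_j),\qquad f_j(t)=\sqrt{\frac2\pi}\,\frac{e^{-t^2/(2u_j^2)}}{u_j}\qquad(t\geq0).
\]
Put $x_j=u_j^2$. For a non-empty set $J\subset\{1,\dots,n\}$, define
\begin{gather*}
x_J=\prod_{j\in J}x_j,\qquad A_J=\sum_{j\in J}\frac1{x_j},\qquad \sigma_J=x_JA_J,\\
P_J(t)=\prod_{j\in J}f_j(t)\prod_{j\notin J}F_j(t),\qquad w_J=\int_0^\infty P_J(t)\,dt .
\end{gather*}
We omit the braces around one-element sets.

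Let $|J|=k+1$, so that $\sigma_J=\sum_{j\in J}x_{J\setminus j}$. The $k$-dimensional face $\conv(u_je_j:j\in J)$ of $C_n(u)$ has volume $\sqrt{\sigma_J}/k!$. Its normal cone consists of the vectors
\[
t\sum_{j\in J}\frac{e_j}{u_j}+\sum_{j\notin J}y_je_j,\qquad t\geq0,\quad |y_j|\leq t/u_j .
\]
The external angle is the standard Gaussian measure of this cone in its linear hull, which equals
\[
\sqrt{\frac{A_J}{2\pi}}\int_0^\infty e^{-A_Jt^2/2}\prod_{j\notin J}F_j(t)\,dt
=\frac12\Bigl(\frac\pi2\Bigr)^{k/2}\sqrt{\sigma_J}\,w_J .
\]
Each $J$ accounts for $2^{k+1}$ faces, which differ by changes of signs. Since $V_k$ is the sum over the $k$-faces of volume times external angle, we obtain
\begin{equation}\label{Vk}
\frac{k!}{2^k}V_k(C_n(u))=\Bigl(\frac\pi2\Bigr)^{k/2}W,\qquad
W=\sum_{|J|=k+1}\sigma_Jw_J=\sum_{|I|=k}x_Im_I,
\end{equation}
where
\[
m_I=\sum_{j\notin I}w_{I\cup j}=\int_0^\infty\prod_{i\in I}f_i(t)\;\Bigl(\prod_{j\notin I}F_j\Bigr)'(t)\,dt .
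\]
The product $\prod_{j\notin I}F_j$ is the distribution function of $M_I=\max_{j\notin I}|u_j\xi_j|$. Therefore \eqref{Vk} may also be written as
\begin{equation}\label{Vk2}
\frac{k!}{2^k}V_k(C_n(u))=\sum_{|I|=k}\sqrt{x_I}\;\E\,e^{-A_IM_I^2/2}.
\end{equation}
For $u=(1,\dots,1)$, an integration by parts now gives $Q_k(u)=\beta_{n,k}$.

The proof of Theorem~\ref{th2} rests on two properties of the numbers $m_I$. The first is that they are ordered in the same way as the semi-axes. For $k=1$, this is the comparison used by Ambrus \cite{Amb} to locate the critical points, and his argument carries over.

\begin{lemma}\label{order}
Let $1\leq k\leq n-2$, let $|L|=k-1$, and let $i,j\notin L$ be distinct. If $u_i>u_j$, then $m_{L\cup i}>m_{L\cup j}$.
\end{lemma}

\begin{proof}
For fixed $t>0$, the quotient
\[
\frac{F_i(t)}{f_i(t)}=\int_0^te^{(t^2-s^2)/(2u_i^2)}\,ds
\]
is strictly decreasing in $u_i$. Hence $f_iF_j>f_jF_i$ on $(0,\infty)$. The term $w_{L\cup\{i,j\}}$ occurs in both $m_{L\cup i}$ and $m_{L\cup j}$, so
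\[
m_{L\cup i}-m_{L\cup j}=\sum_{l\notin L\cup\{i,j\}}\int_0^\infty\bigl(P_{L\cup\{i,l\}}-P_{L\cup\{j,l\}}\bigr)\,dt .
\]
There are $n-k-1\geq1$ summands, and each integrand is the product of $f_iF_j-f_jF_i$ and a positive function.
\end{proof}

The second property is that the partial derivatives of $W$ are expressed by the same numbers $m_I$. Geometrically, the variations of the external angles cancel, and only those of the face volumes remain. This phenomenon is familiar from the Schl\"afli formula and its extension to Lipschitz--Killing curvatures by Cheeger, M\"uller and Schrader \cite{CMS}. We verify the required identity directly.

\begin{lemma}\label{var}
For $1\leq k\leq n-1$ and every index $i$,
\[
u_i\frac{\partial W}{\partial u_i}=\sum_{|I|=k,\ i\in I}x_Im_I .
\]
\end{lemma}

\begin{proof}
Write $D=u_i\,\partial/\partial u_i$ and $z_J=\int_0^\infty tP_J(t)\,dt$. We have
\[
DF_i=-tf_i,\qquad Df_i=\Bigl(\frac{t^2}{x_i}-1\Bigr)f_i .
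\]
All the integrands below have Gaussian decay, locally uniformly in $u$, so we may differentiate under the integral sign.

Let $|J|=k+1$. If $i\notin J$, then
\begin{equation}\label{out}
D(\sigma_Jw_J)=-\sigma_J\,z_{J\cup i}.
\end{equation}
Suppose that $i\in J$. Since $f_j'=-tf_j/x_j$, we have
\[
(tP_J)'=P_J-A_Jt^2P_J+t\sum_{j\notin J}P_{J\cup j}.
\]
The integral of the left hand side over $(0,\infty)$ is zero, whence
\[
A_J\int_0^\infty t^2P_J\,dt=w_J+\sum_{j\notin J}z_{J\cup j}.
\]
As $\sigma_J/x_i=x_{J\setminus i}A_J$, it follows that
\[
\sigma_J\,Dw_J=\frac{\sigma_J}{x_i}\int_0^\infty t^2P_J\,dt-\sigma_Jw_J
=x_{J\setminus i}\Bigl(w_J+\sum_{j\notin J}z_{J\cup j}\Bigr)-\sigma_Jw_J .
\]
Moreover, $D\sigma_J=2(\sigma_J-x_{J\setminus i})$. Consequently,
\begin{equation}\label{in}
D(\sigma_Jw_J)=(\sigma_J-x_{J\setminus i})\,w_J+x_{J\setminus i}\sum_{j\notin J}z_{J\cup j}.
\end{equation}

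Now add \eqref{out} and \eqref{in} over all $J$. A term $z_T$ occurs only if $|T|=k+2$ and $i\in T$. Its coefficient is
\[
-\sigma_{T\setminus i}+\sum_{j\in T\setminus i}x_{T\setminus\{i,j\}}=0 .
\]
Therefore
\[
DW=\sum_{|J|=k+1,\ i\in J}\ \sum_{j\in J\setminus i}x_{J\setminus j}\,w_J ,
\]
and the substitution $I=J\setminus j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Put $a_j=\log(v_j/u_j)$. By assumption, $a_1\geq\dots\geq a_n$ and $u_1\geq\dots\geq u_n$. We may suppose that $u$ and $v$ are not proportional, that is, $a_1>a_n$. Join $u$ to $v$ by the curve
\[
u(\tau)=(u_1e^{\tau a_1},\dots,u_ne^{\tau a_n}),\qquad 0\leq\tau\leq1 .
\]
If $a_i>a_j$, then $i<j$, and so
\begin{equation}\label{similar}
a_i>a_j\quad\Longrightarrow\quad u_i(\tau)>u_j(\tau)\qquad(0<\tau\leq1).
\end{equation}
We show that $Q_k(u(\tau))$ has positive derivative for $0<\tau\leq1$.

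In what follows, $x_I$, $m_I$ and $W$ are evaluated at $u(\tau)$, and $I,I'$ range over the $k$-element subsets of $\{1,\dots,n\}$. Let $S=\sum_Ix_I$ and $a(I)=\sum_{i\in I}a_i$. Lemma~\ref{var} and direct differentiation give
\[
\frac{dW}{d\tau}=\sum_Ix_Im_I\,a(I),\qquad \frac{dS}{d\tau}=2\sum_Ix_I\,a(I).
\]
By \eqref{Vk}, $Q_k$ is a constant multiple of $W/\sqrt S$. Hence
\begin{equation}\label{cov}
\Delta:=SW\,\frac{d}{d\tau}\log Q_k(u(\tau))=\sum_{I,I'}x_Ix_{I'}\,m_I\,\bigl(a(I)-a(I')\bigr).
\end{equation}
The terms with $I=I'$ vanish. For $I\neq I'$, the sets $I\setminus I'$ and $I'\setminus I$ have the same positive size, so
\[
a(I)-a(I')=\frac1{|I\setminus I'|}\sum_{i\in I\setminus I'}\ \sum_{j\in I'\setminus I}(a_i-a_j).
\]
Let $\Omega$ be the set of quadruples $(I,I',i,j)$ with $i\in I\setminus I'$ and $j\in I'\setminus I$. Then
\[
\Delta=\sum_{\Omega}\frac{x_Ix_{I'}}{|I\setminus I'|}\,m_I\,(a_i-a_j).
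\]
The map
\[
(I,I',i,j)\longmapsto\bigl((I\setminus i)\cup j,\ (I'\setminus j)\cup i,\ j,\ i\bigr)
\]
is an involution of $\Omega$. It preserves $x_Ix_{I'}$ and $|I\setminus I'|$, and it reverses the sign of $a_i-a_j$. Averaging the sum with its image, we find
\[
\Delta=\frac12\sum_{\Omega}\frac{x_Ix_{I'}}{|I\setminus I'|}\,\bigl(m_I-m_{(I\setminus i)\cup j}\bigr)(a_i-a_j).
\]
By \eqref{similar} and Lemma~\ref{order} with $L=I\setminus i$, every summand with $a_i\neq a_j$ is positive. Such summands exist, for instance with $i=1$ and $j=n$, and all the others are zero. Thus $\Delta>0$, and $Q_k(u)<Q_k(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The function $Q_k$ is continuous on its domain, and deleting a zero coordinate does not change its value. Let $u_1\geq\dots\geq u_N>0$ be the non-zero coordinates of $u$.

If $N=k$, then $V_k(C_n(u))=2^ku_1\cdots u_k/k!$. If $N=k+1$, then $V_k(C_n(u))$ is half the total volume of $2^{k+1}$ facets, each of volume $\sqrt{s_k(u_1^2,\dots,u_N^2)}/k!$. In both cases $Q_k(u)=1$.

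Let $N\geq k+2$. By Theorem~\ref{th2} in dimension $N$, the function $t\mapsto Q_k(u_1,\dots,u_{N-1},t)$ is strictly decreasing on $(0,u_N]$. Letting $t\to0$, we get
\begin{equation}\label{drop}
Q_k(u_1,\dots,u_N)<Q_k(u_1,\dots,u_{N-1}).
\end{equation}
Repeating this until $k+1$ coordinates remain gives $Q_k(u)<1$. This proves the upper bound and its equality case.

Applied to vectors with equal coordinates, \eqref{drop} yields
\[
1=\beta_{k+1,k}>\beta_{k+2,k}>\dots>\beta_{n,k}.
\]
In particular, $Q_k(u)>\beta_{n,k}$ if $N\leq k+1$. If $N\geq k+2$, then Theorem~\ref{th2} gives $Q_k(u)\geq\beta_{N,k}$, with equality only for $u_1=\dots=u_N$. Hence $Q_k(u)\geq\beta_{n,k}$, with equality exactly when $N=n$ and all the coordinates are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
The first inequality follows from \eqref{sym} and Theorem~\ref{th1}. For the second, apply \eqref{Vk2}, with $k+1$ in place of $k$, to $(\lambda,1,\dots,1)\in\R^{n+1}$. Divide by $\lambda$ and let $\lambda\to\infty$. The terms with $1\notin I$ tend to zero, and the others tend to the terms of \eqref{Vk2} for $V_k(C_n(1,\dots,1))$. Since $s_{k+1}(\lambda^2,1,\dots,1)/\lambda^2\to\binom nk$, Theorem~\ref{th1} implies
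\[
\beta_{n+1,k+1}\leq\lim_{\lambda\to\infty}Q_{k+1}(\lambda,1,\dots,1)=\beta_{n,k}.
\]
Thus $\beta_{k+d,k}$ is non-increasing in $k$, and it suffices to compute its limit. Substituting $t=s/\sqrt k$,
\[
\beta_{k+d,k}=\binom{k+d}{d}^{1/2}k^{-d/2}\int_0^\infty se^{-s^2/2}\bigl(\sqrt k\,\phi(s/\sqrt k)\bigr)^d\,ds .
\]
As $\phi(t)\leq\sqrt{2/\pi}\,t$, dominated convergence shows that the limit is
\[
\frac1{\sqrt{d!}}\Bigl(\frac2\pi\Bigr)^{d/2}\int_0^\infty s^{d+1}e^{-s^2/2}\,ds=\frac{2^d}{\kappa_d\sqrt{d!}}\,.\qedhere
\]
\end{proof}

For Theorem~\ref{th3} we need one more lemma, which uses the classical representation of a ball as the average of Gaussian segments. Let
\[
\mu_j=\E\sqrt{\xi_1^2+\dots+\xi_j^2}=\sqrt2\,\frac{\Gamma((j+1)/2)}{\Gamma(j/2)}\,.
\]
This sequence is increasing, and $\mu_j\mu_{j+1}=j$. In particular,
\begin{equation}\label{mu}
\mu_1^2=\frac2\pi,\qquad \mu_{j+1}^2\geq j\quad(j\geq1).
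\end{equation}

\begin{lemma}\label{balls}
For every convex body $K\subset\R^n$ and all $1\leq j_1<\dots<j_k\leq n$,
\[
V_k(K)\geq\frac{(2\pi)^{k/2}}{k!}\prod_{l=1}^k\mu_{j_l-l+1}\,r_{j_l}(K).
\]
\end{lemma}

\begin{proof}
For compact convex sets $K_1,\dots,K_k$, consider the normalised mixed volume
\[
U(K_1,\dots,K_k)=\frac{\binom nk}{\kappa_{n-k}}\,V(K_1,\dots,K_k,B^n,\dots,B^n).
\]
It is monotone and translation invariant in each argument, and $U(K,\dots,K)=V_k(K)$. For segments,
\[
U([0,y_1],\dots,[0,y_k])=\frac1{k!}\,|y_1\wedge\dots\wedge y_k|,
\]
where $|y_1\wedge\dots\wedge y_k|$ is the $k$-volume of the parallelepiped spanned by $y_1,\dots,y_k$.

For each $l$, the body $K$ contains a translate of $r_{j_l}(K)B_l$, where $B_l$ is the unit ball of a linear subspace $L_l$ of dimension $j_l$. Hence
\[
V_k(K)\geq U(B_1,\dots,B_k)\prod_{l=1}^kr_{j_l}(K).
\]
Let $g_1,\dots,g_k$ be independent, with $g_l$ a standard normal vector in $L_l$. The support functions satisfy $h_{B_l}=\sqrt{2\pi}\,\E\,h_{[0,g_l]}$. A mixed volume is the integral of the support function of any one argument against a finite measure determined by the others. So $k$ applications of Fubini's theorem give
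\[
U(B_1,\dots,B_k)=\frac{(2\pi)^{k/2}}{k!}\,\E\,|g_1\wedge\dots\wedge g_k|.
\]
Here $|g_1\wedge\dots\wedge g_k|=\delta_1\cdots\delta_k$, where $\delta_l$ is the distance of $g_l$ from the span of $g_1,\dots,g_{l-1}$. This distance is at least the length of the projection of $g_l$ onto $L_l\cap\{g_1,\dots,g_{l-1}\}^\perp$, a subspace of $L_l$ of dimension at least $j_l-l+1$. Therefore $\E(\delta_l\mid g_1,\dots,g_{l-1})\geq\mu_{j_l-l+1}$, and successive conditioning finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Put $\alpha=2/\pi$, $d=n-k$, and $b_i=\alpha/\mu_{i+1}^2$ for $i\geq0$. By \eqref{mu}, we have $b_0=1$ and $b_i\leq\alpha/i$ for $i\geq1$. Lemma~\ref{balls} states that
\[
\prod_{l=1}^kr_{j_l}(K)^2\leq\Bigl(\frac{k!}{2^k}V_k(K)\Bigr)^2\,\prod_{l=1}^kb_{j_l-l}.
\]
Summing over $j_1<\dots<j_k$, we obtain
\begin{equation}\label{H}
c_{n,k}^{-2}\leq H:=\sum_{0\leq i_1\leq\dots\leq i_k\leq d}b_{i_1}\cdots b_{i_k}.
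\end{equation}
Since $b_0=1$, the number $H$ is the sum of all monomials of degree at most $k$ in $b_1,\dots,b_d$. Using Bernoulli's inequality $1-\alpha/i\geq(1-1/i)^\alpha$, we get
\[
H\leq\prod_{i=1}^d\Bigl(1-\frac\alpha i\Bigr)^{-1}\leq\frac1{1-\alpha}\prod_{i=2}^d\Bigl(1-\frac1i\Bigr)^{-\alpha}=\frac{d^{\alpha}}{1-\alpha}\,.
\]
As $1-\alpha>9/25$, this proves (a).

Next, fix $k$, and let $\Lambda=b_0+\dots+b_d\leq\alpha\log n+2$. The terms of $H$ with distinct indices contribute at most $\Lambda^k/k!$. The remaining terms occur only for $k\geq2$, and they contribute at most $\Lambda^{k-2}\sum_{i\geq0}b_i^2$, where the series converges. Hence
\begin{equation}\label{lower}
c_{n,k}^{-2}\leq(1+o(1))\,\frac{(\alpha\log n)^k}{k!}\,.
\end{equation}

For the opposite estimates, let $n$ be large, put $\ell=\lceil\log n\rceil$, and consider
\[
K=\conv\Bigl(\,\bigcup_{j=\ell}^n\frac1{\sqrt j}\,B^j\Bigr),
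\]
where $B^j$ lies in the span of $e_1,\dots,e_j$. Then $r_j(K)^2\geq1/j$ for $\ell\leq j\leq n$. Let $1\leq k\leq\ell$. Deleting at most $k-1$ terms from $\sum_{j=\ell}^n1/j$ leaves a sum of at least $\log(n/\ell)-1>0$. Summing over ordered $k$-tuples of distinct indices, one index at a time, we therefore find
\begin{equation}\label{sk}
k!\,s_k(r_1(K)^2,\dots,r_n(K)^2)\geq\bigl(\log(n/\ell)-1\bigr)^k.
\end{equation}

To estimate $V_1(K)$, put $Y_j=(\xi_1^2+\dots+\xi_j^2)/j$. The Gaussian formula for the mean width gives
\[
V_1(K)=\sqrt{2\pi}\,\E\,h_K(\xi_1,\dots,\xi_n)=\sqrt{2\pi}\,\E\max_{\ell\leq j\leq n}\sqrt{Y_j}\,.
\]
The sample means $Y_n,Y_{n-1},\dots,Y_\ell$, in this order, form a martingale. By Doob's $L^2$ inequality,
\[
\E\max_{\ell\leq j\leq n}(Y_j-1)^2\leq4\,\E(Y_\ell-1)^2=\frac8\ell\,.
\]
Since $\sqrt y\leq1+|y-1|/2$, it follows that $V_1(K)\leq\sqrt{2\pi}\,(1+\sqrt{2/\ell})$.

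We combine this with \eqref{sk} and with the inequality $k!\,V_k(K)\leq V_1(K)^k$ of Chevet \cite{Ch} and McMullen \cite{McM}, which holds for every convex body. The result is
\begin{equation}\label{upper}
c_{n,k}^2\leq k!\left(\frac{V_1(K)^2}{4(\log(n/\ell)-1)}\right)^{k}\leq k!\left(\frac{1+\varepsilon_n}{\alpha\log n}\right)^k\qquad(1\leq k\leq\ell),
\end{equation}
where $\varepsilon_n\to0$ and $\varepsilon_n$ does not depend on $k$. Together with \eqref{lower}, this proves (b).

Finally, take $k=\lfloor\alpha\log n\rfloor$ in \eqref{upper}. By Stirling's formula,
\[
c_{n,k}^2\leq\frac{k!}{k^k}(1+\varepsilon_n)^k=e^{-k+o(k)}=n^{-2/\pi+o(1)}.
\]
The matching lower bound is given by (a), and (c) follows.
\end{proof}

\section{Further remarks}

Formula \eqref{cov} has a probabilistic meaning. Choose a random $k$-element set $I$ with probability proportional to $x_I$. Then the logarithmic derivative of $Q_k$ is the covariance of $m_I$ and $a(I)$, divided by the mean of $m_I$. The law of $I$ is that of independent Bernoulli variables conditioned on their sum, and the positivity of this covariance is in the spirit of Efron's monotonicity theorem \cite{Ef}. Our proof of it is a variant of the usual symmetrisation proof of Chebyshev's sum inequality.

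For $k=1$, Ambrus \cite[Theorem~3]{Amb} also treated the normalisation by the $\ell_q$-norm with $0<q<2$. That result extends to all $1\leq k\leq n-2$. Indeed, any $y\in\R^N$ satisfies $\|y\|_2\leq\|y\|_q\leq N^{1/q-1/2}\|y\|_2$. Applying this to $y=(\sqrt{x_I})_{|I|=k}$, we obtain, for $u$ as in Theorem~\ref{th1},
\[
\binom nk^{1/2-1/q}\beta_{n,k}\leq\frac{k!}{2^k}\,\frac{V_k(C_n(u))}{s_k(u_1^q,\dots,u_n^q)^{1/q}}\leq1 .
\]
The lower bound is attained at $(1,\dots,1)$, and the upper bound at the vectors with exactly $k$ non-zero coordinates. We do not address the range $q>2$.

By Theorem~\ref{th1}, the constant $\beta_{n,k}$ is the best one that can be obtained for Problem~\ref{pr2} from \eqref{sym} alone. Theorem~\ref{th3} determines $c_{n,k}$ asymptotically for fixed $k$, but it does not give exact values. In particular, our results do not decide whether the bound $c_{n,n-2}\geq2\sqrt2/\pi$ can be raised to $1$.

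\end{document}
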